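# Sharp thresholds for circuit lower bounds from quantum learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arunachalam, Grilo, Gur, Oliveira and Sundaram (FOCS 2021) showed that if the polynomial-size circuits of a class $\mathfrak C$ can be learned with advantage $\gamma$ in quantum time $o(\gamma^2 2^n/n)$, then $\mathsf{BQE}\not\subseteq\mathfrak C[n^k]$ for every $k$. We determine how far this hypothesis can be weakened, and we strengthen the conclusion.

It suffices that the learner use $o(\gamma^2 2^n\log(1/\gamma))$ gates, whereas $O(\gamma^2 2^n\log(1/\gamma))$ gates learn every Boolean function. Moreover, the learner need not be fast. It may run in time $2^{\mathrm{poly}(n)}$, provided that its expected advantage exceeds that of van Dam's oracle interrogation, with the same number of queries, by $2^{-\mathrm{poly}(n)}$. In both cases we obtain $\mathsf{BQSUBEXP}\not\subseteq\mathfrak C[n^k]$ for every $k$. We also derive explicit lower bounds from a learner for a single circuit size. For example, such a learner for size $n\log^2 n$, running in time $2^{O(n)}$, implies that $\mathsf{BQE}$ does not have linear-size circuits.

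## 1 Introduction

A learning algorithm for a circuit class is evidence that the class is weak. A line of work starting with Fortnow and Klivans [FK09] turns this evidence into circuit lower bounds. For quantum learners, the connection is due to Arunachalam, Grilo, Gur, Oliveira and Sundaram [AGG+21]. Their main theorem assumes that, for every $a$, the $\mathfrak C$-circuits of size $n^a$ can be learned with advantage $\gamma$ in quantum time at most a small constant times $\gamma^22^n/n$. It concludes that $\mathsf{BQE}\not\subseteq\mathfrak C[n^k]$ for every $k$.

Any theorem of this kind is limited by the *generic* learners, which succeed on every Boolean function and so reveal nothing about $\mathfrak C$. Oliveira [Oli26] recently gave a generic learner with running time $\mathrm{poly}(n)\cdot\gamma^22^n$. The theorem of [AGG+21] does not cover learners between these two time bounds. Nor does it cover learners that make few queries but run for longer than $2^n$ steps. This raises the following question.

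> *Does every quantum learner that outperforms the generic ones imply a circuit lower bound?*

We answer it for both gates and queries, and we place the hard language in subexponential time.

**Main result (Informal).** *Suppose that polynomial-size $\mathfrak C$-circuits can be learned in time subexponential in their size. Suppose also that the learner beats the best generic learner, either by a large enough constant factor in the number of gates, or by an exponentially small margin in expected advantage for the same number of queries. Then $\mathsf{BQSUBEXP}\not\subseteq\mathfrak C[n^k]$ for every $k$.*

### 1.1 Main results

Throughout, $N=2^n$ and logarithms are binary.

**Quantum learning.** Learning is under the uniform distribution, with quantum membership queries. A learner uses $T$ gates, of which $q$ are queries. It outputs a string, from which an evaluator makes predictions. The *advantage* of the output is its probability of predicting correctly on a random input, minus $1/2$. The *cost* $t(n)\ge 2^n$ is an upper bound on the total time of learner and evaluator. Section 2 gives the details.

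The benchmark for queries is van Dam's approximate oracle interrogation [vD98]. With $q\le N$ queries, it has expected advantage

$$\Gamma^*(q)=\frac1N\max_{\alpha\in\mathbb R^{q+1},\ \|\alpha\|_2=1}\ \sum_{j=0}^{q-1}\alpha_j\alpha_{j+1}\sqrt{(j+1)(N-j)}$$

on every function. Put $\Gamma^*(q)=1/2$ for $q>N$. A close approximation is

$$\Gamma(q)=\frac{\sqrt{q(N-q)}}{N}\quad(q\le N/2),\qquad \Gamma(q)=\frac12\quad(q>N/2).$$

**Definition 1 (Non-generic learners).** Let $\lambda=2^{11}$. A learner of cost $t$ is *non-generic for* $\mathfrak C[S]$ if one of the following conditions holds for all large $n$ and all $n$-variable targets of $\mathfrak C$-size at most $S(n)$.

- **(G)** It achieves advantage $\gamma$ with probability at least $1/100$, where $\gamma\ge\lambda/\sqrt N$ and $T\le\gamma^2N\log(1/\gamma)/\lambda$.
- **(Q)** It achieves advantage $\gamma$ with probability at least $1/100$, where $\gamma\ge\Gamma(q)+\lambda/\sqrt N$.
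- **(E)** Its expected advantage is at least $\Gamma^*(q)+1/t$.

Here $\gamma=\gamma(n)\le 1/2$ is rational and computable in time $\mathrm{poly}(t(n))$.

**Circuit lower bounds.** Our results hold for the *admissible* classes defined in Section 2. These include every class allowed in [AGG+21], as well as bounded-error quantum circuits. Recall that $\mathsf{BQE}=\mathsf{BQTIME}[2^{O(n)}]$ and $\mathsf{BQSUBEXP}=\bigcap_{\varepsilon>0}\mathsf{BQTIME}[2^{n^\varepsilon}]$.

**Theorem 1 (Non-generic learners yield lower bounds).** *Let $\mathfrak C$ be admissible. Suppose that for every integer $a\ge1$ there is a non-generic learner for $\mathfrak C[n^a]$ of cost $2^{n^{e(a)}}$, where $e(a)$ is a positive integer and $e(a)=o(a)$. Then $\mathsf{BQSUBEXP}\not\subseteq\mathfrak C[n^k]$ for every $k$.*

The learners in the main theorem of [AGG+21] satisfy (G) with $e(a)=2$, so Theorem 1 contains that theorem. Condition (G) enlarges the allowed time by a factor $\Theta(n\log(1/\gamma))$, which is $\Theta(n^2)$ when $\gamma$ is exponentially small. Conditions (Q) and (E) allow any running time $2^{\mathrm{poly}(n)}$ with a fixed polynomial. Two examples show how little they ask.

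- Learning $\mathfrak C$ to error $0.01$ with $0.400\cdot2^n$ queries implies the lower bound. Every function can be learned to this error with $0.401\cdot 2^n$ queries.
- Expected advantage $\frac12 2^{-n/2}+2^{-n^{100}}$ from a single query implies the lower bound. Van Dam's algorithm achieves $\frac12 2^{-n/2}$ on every function.

The next theorem needs a learner for only one circuit size. Let $b(\sigma)$ be the description length of a $\mathfrak C$-circuit of size $\sigma$. For classical or quantum circuits of bounded fan-in, $b(\sigma)=O(\sigma\log\sigma)$.

**Theorem 2 (One size suffices).** *Let $\mathfrak C$ be admissible, and let $s$ and $S$ be size bounds such that, for every constant $c\ge1$ and all large $n$,*

$$s\big(c\cdot b(s(n))\big)\le S(n)\le 2^n .$$

*If $\mathfrak C[S]$ has a non-generic learner of cost $2^{O(n)}$, then $\mathsf{BQE}\not\subseteq\mathfrak C[s]$.*

For $b(\sigma)=O(\sigma\log\sigma)$ this gives the following pairs.

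| Size learned | Size in the lower bound |
|---|---|
| $n\log^2n$ | $n\log^{1/3}n$ |
| $n^{k^2}\log^{k+1}n$ | $n^k$ |
| $2^{n^\varepsilon}$ | any $s$ with $s(s(n)^2)\le2^{n^\varepsilon}$ |

Finally, the thresholds in Theorem 1 are sharp.

**Theorem 3 (Matching learners).** *The class of all Boolean functions has learners of cost $2^{O(n)}$ with the following guarantees, for parameters computable in time $2^{O(n)}$.*

*(a) For $N^{-1/2}\le\gamma\le1/2$: advantage $\gamma$ with probability at least $1/100$, using $O(\gamma^2N\log(1/\gamma))$ gates.*

*(b) For $1\le q\le N$: expected advantage at least $\Gamma^*(q)-2^{-N}$, and advantage at least $\Gamma(q)-12/\sqrt N$ with probability at least $1/3$, using $q$ queries.*

*Moreover, for every admissible $\mathfrak C$, the class $\mathfrak C[n^a]$ has a non-generic learner of cost $2^{n^{O(a)}}$.*

Thus the hypothesis of Theorem 1 becomes true for general circuits if we relax (G) by a large constant factor, (Q) by $O(2^{-n/2})$, (E) by $2/t$, or $o(a)$ to $O(a)$. Any such extension would be an unconditional proof that $\mathsf{BQSUBEXP}\not\subseteq\mathsf{SIZE}[n^k]$.

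### 1.2 Techniques

We keep the two-step plan of [AGG+21]. A learner gives a natural property in the sense of [RR97], and a natural property gives a lower bound. We replace the argument in each step.

**From learners to natural properties.** One must show that the learner fails on a random function. In [AGG+21] this is done by counting hypotheses, which forces the hypotheses to be small. We instead expand the final state of the learner as a Fourier series in the truth table of the target. Its support is a subset of the $N$-dimensional cube. The support lies in a Hamming ball of radius $q$ and has at most $4^T$ elements.

The correlation of any hypothesis with the target acts on Fourier coefficients as a weighted adjacency matrix of the cube. Its moments are therefore bounded by the largest eigenvalue of a small induced subgraph. The Faber–Krahn inequality for the cube [FT05, Sam08] bounds this eigenvalue, and all three thresholds follow.

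**From natural properties to lower bounds.** The generator of [AGG+21] needs a quantum version of each step of a classical reconstruction procedure. We use the classical generator of Chen, Lu, Oliveira, Ren and Santhanam [CLO+23] as a black box. Its linear seed length gives the size relation in Theorem 2.

To supply the reconstruction with a quantum distinguisher, we run the distinguisher once on each new query and store the answer. Storing answers is considered in [AGG+21, §1.2.2] and set aside, because the resulting oracle changes from run to run. This is harmless if the answers are stored for the whole reconstruction, since every valid oracle leads to the same final output.

A win-win argument then gives a hard language in $\mathsf E$ or in $\mathsf{BQSUBEXP}$. Padding with delayed diagonalization [Lad75] moves the first alternative to subexponential time.

### 1.3 Directions and open problems

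Our lower bounds, like those of [AGG+21], hold on infinitely many input lengths. We do not know how to obtain them on all large lengths. Theorem 2 also retains the half-exponential loss that is typical of win-win arguments [MVW99].

**Question 1.** Does a non-generic learner for $\mathfrak C[S]$ of cost $2^{O(n)}$ imply $\mathsf{BQE}\not\subseteq\mathfrak C[S(\Omega(n))]$?

The case of linear $S$ is of particular interest, since [AGG+21, Question 1] asks for a learner at that size. Theorem 2 misses it by little more than a logarithmic factor.

### 1.4 Related work

Win-win arguments from randomized learning to lower bounds appear in [FK09, KKO13]. Oliveira and Santhanam [OS17] extended them to learners that barely beat brute force, and also treated superpolynomial sizes. Chen, Rothblum, Tell and Yogev [CRTY20] handled size $n\cdot\mathrm{polylog}(n)$ for randomized learners running in time $2^{n/\mathrm{polylog}(n)}$.

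The closest work is [AGG+21], which is still the quantum connection quoted in [GNO26, §7.2] and [Oli26]. Its Theorem 3.4 relates the two size exponents linearly, which is better than our Theorem 2 for very large exponents. The constant there depends on the unknown quantum complexity of $\mathsf{PSPACE}$, so it gives no bound for any specified exponent. Chia, Chou, Zhang and Zhang [CCZZ22] extended the natural-property step to quantum circuit classes. Chia, Liang and Song [CLS24] proved an analogue for learning quantum states. They already separate time from samples, allowing $2^{\mathrm{poly}(n)}$ time with $2^{n^{0.99}}$ copies.

Our Fourier expansion is that of the polynomial method [BBC+01]. Norms of multiplication operators restricted to a Hamming ball were used by Ambainis, Bačkurs, Smotrovs and de Wolf [ABSdW13], and the first-moment bound in Theorem 3.1(a) may be folklore. The learner in Theorem 3(a) obtains the sign of a correlation by interference with a reference branch, as do [vD98] and [Oli26].

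**Organization.** Section 2 fixes the models. Section 3 proves Theorems 1 and 2 from two technical results, which are established in Sections 4 and 5. Appendix A proves Theorem 3.

## 2 Preliminaries

### 2.1 Circuit classes

A *size bound* is a nondecreasing integer function $s$, with $s(n)\ge n$ for large $n$, that is computable in time polynomial in the bit length of its value. We write $\mathfrak C_n[\sigma]$ for the $n$-variable functions of $\mathfrak C$-size at most $\sigma$. A language $L$ is in $\mathfrak C[s]$ if its slice $L_n$ is in $\mathfrak C_n[s(n)]$ for all large $n$. We put $\mathfrak C[\mathrm{poly}]=\bigcup_k\mathfrak C[n^k]$.

**Definition 2.1.** A class $\mathfrak C$ is *admissible* if the following hold.

1. Fixing variables of a function to constants does not increase its $\mathfrak C$-size.
2. There are a polynomially bounded size bound $b$ and an algorithm $U(\sigma,w,x)$ using space $O(b(\sigma))$ such that, for $\sigma\ge n$, every function in $\mathfrak C_n[\sigma]$ equals $U(\sigma,w,\cdot)$ for some $w\in\{0,1\}^{b(\sigma)}$.
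3. Either $\mathfrak C$-circuits can be simulated by Boolean circuits with polynomial overhead, or membership in $\mathfrak C_n[\sigma]$ is decidable from $\sigma$ and the truth table.

The classes of [AGG+21] satisfy item 1 and the first alternative of item 3, which implies item 2. Bounded-error quantum circuits, with constant inputs allowed, are also admissible. Indeed, their acceptance probabilities can be computed exactly, in space linear in the description, by summing over paths.

### 2.2 Quantum learners

Quantum circuits use NOT, Hadamard and Toffoli gates, and computational-basis measurements. In formulas we identify the output bits $0,1$ with the signs $+1,-1$. A target is then a vector $f\in\{\pm1\}^N$ indexed by $x\in\{0,1\}^n$. A query gate acts by

$$|x,\beta\rangle\mapsto\frac{1+f(x)}2\,|x,\beta\rangle+\frac{1-f(x)}2\,|x,\beta\oplus1\rangle.\tag{1}$$

A *learner* consists of two circuit families. The circuit $Q_n$ starts from the all-zero state, has $T(n)$ gates of which $q(n)$ are queries, and outputs a string $y$. The *evaluator* $E_n$ makes no queries, and outputs a sign on input $(y,x)$. Let $h_y(x)\in[-1,1]$ be the expectation of this sign. The advantage of $y$ is

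$$\operatorname{adv}(y,f)=\Pr_{x,E_n}[E_n(y,x)=f(x)]-\frac12=\frac1{2N}\sum_xh_y(x)f(x).$$

The learner has *cost* $t$ if, for large $n$, both circuits can be printed deterministically in time $t(n)$. We always take $t(n)=2^{\kappa n}$ or $t(n)=2^{n^\kappa}$ for a positive integer $\kappa$. The evaluator counts towards $t$ but not towards $T$. The model of [AGG+21] is the special case in which $y$ describes a classical or quantum circuit and $E_n$ simulates it.

## 3 Lower bounds from non-generic learners

### 3.1 Natural properties from learners

The following theorem limits every learner on a random target. It is proved in Section 4.

**Theorem 3.1.** *Run a learner with $T$ gates and $q$ queries on a uniformly random target $f$, and let $Z=\operatorname{adv}(y,f)$. For all large $n$:*

*(a) $\mathbb E Z\le\Gamma^*(q)$.*

*(b) For every $u\ge0$, $\ \Pr\big[Z\ge\Gamma(q)+(1+2u)/\sqrt N\big]\le(1+u)^{-2}$.*

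*(c) If $\lambda/\sqrt N\le\gamma\le1/2$ and $T\le\gamma^2N\log(1/\gamma)/\lambda$, then $\Pr[Z\ge\gamma/2]\le1/256$.*

We say that a quantum circuit *accepts* or *rejects* a string if it does so with probability at least $2/3$. On some strings it may do neither. The circuit is *dense* if it accepts at least half of all strings of its input length.

**Lemma 3.2.** *Suppose that $\mathfrak C[S]$ has a non-generic learner of cost $t$, and let $K=32\,t(n)^2$. There are uniform quantum circuits $D_n$ of size $\mathrm{poly}(t(n))$ whose input is a list of $K$ truth tables of length $2^n$. For large $n$, the circuit $D_n$ is dense, and it rejects every list of functions from $\mathfrak C_n[S(n)]$.*

*Proof.* We first construct a procedure $P$ that takes one truth table and runs in time $\mathrm{poly}(t)$. Writing $p(f)=\Pr[P(f)=1]$ and $\bar p$ for the average of $p$ over all functions, it will satisfy

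$$p(f)\ge\bar p+1/t\qquad\text{for all }f\in\mathfrak C_n[S(n)].\tag{2}$$

The procedure begins by running the learner, answering queries from the table.

In case (E), $P$ runs the evaluator on a random $x$ and outputs $1$ if the prediction is correct. Then $p(f)$ is $1/2$ plus the expected advantage on $f$. So (2) follows from Theorem 3.1(a).

In cases (G) and (Q), $P$ estimates $\operatorname{adv}(y,f)$ to within $1/N$, with failure probability at most $1/1000$, using $O(N^2)$ runs of the evaluator. It outputs $1$ if the estimate is at least $\gamma-1/N$. For $f\in\mathfrak C_n[S(n)]$ we have $p(f)\ge0.009$. For a random target,

$$\Pr[Z\ge\gamma-2/N]\le1/256.$$

This follows from Theorem 3.1(c) in case (G), and from Theorem 3.1(b) with $u=15$ in case (Q). Hence $\bar p\le1/256+1/1000<0.005$, and (2) holds for large $n$.

The circuit $D_n$ runs $P$ once on each input table, and once on each of $K$ fresh random tables. Let $\Delta$ be the number of ones in the first group minus the number in the second. The circuit rejects if $\Delta\ge K/(2t)$, and accepts otherwise.

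If all input tables are in $\mathfrak C_n[S(n)]$, then $\mathbb E\Delta\ge K/t$. If the input is uniformly random, then $\mathbb E\Delta=0$. In both cases $\operatorname{Var}\Delta\le K/2$. By Chebyshev's inequality, $\Delta$ deviates from its mean by $K/(2t)$ or more with probability at most $2t^2/K=1/16$. So lists of the first kind are rejected. By Markov's inequality, at most a $3/16$ fraction of all inputs have rejection probability above $1/3$, so $D_n$ is dense. ∎

### 3.2 Circuit lower bounds from natural properties

The second technical result is proved in Section 5.

**Theorem 3.3.** *Let $F(1^\ell)\in\{0,1\}^{\ell^2}$ be computable in space $O(\ell)$. There is a positive integer $c$ such that the following hold for all large $\ell$ and all $M$ with $c\ell\le M\le2^{\ell/c}$.*

1. *A deterministic algorithm, given $\ell$ and $M$, prints a list $\mathcal H_{\ell,M}$ of $M$-bit strings in time $2^{c\ell}$.*
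2. *A quantum algorithm, given $\ell$, $M$ and a dense circuit $D$ that rejects every string of $\mathcal H_{\ell,M}$, outputs $F(1^\ell)$ with probability at least $2/3$ in time $\mathrm{poly}(M,|D|)$.*

Fix an admissible class $\mathfrak C$ and a size bound $s$ with $b(s(n))<2^n$ for large $n$. We define two languages. Neither depends on a learner.

**The diagonal language $L$.** Write $b_n=b(s(n))$. The functions $U(s(n),w,\cdot)$ produce at most $2^{b_n}$ patterns on the first $b_n+1$ inputs of length $n$. Let $z_n\in\{0,1\}^{b_n+1}$ be the lexicographically first pattern that they do not produce. Let $L_n$ agree with $z_n$ on these inputs and be $0$ elsewhere. Then

$$L_n\notin\mathfrak C_n[s(n)]\quad\text{for all large }n.\tag{3}$$

**The generator language $W$.** Let $F(1^\ell)$ consist of $\ell$ blocks of length $\ell$. Block $n$ is $z_n$, padded with zeros, if $b_n<\min(\ell,2^n)$. Otherwise it is zero. Exhaustive search computes $F$ in space $O(\ell)$. Let $c$ and $\mathcal H_{\ell,M}$ be given by Theorem 3.3 for this $F$.

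An input of $W$ of length $(c+2)\ell$ is read as a triple of integers $(M,i,p)$, written with $\ell$, $c\ell$ and $\ell$ bits. The value of $W$ is bit $p$ of string $i$ of $\mathcal H_{\ell,M}$, counting from zero. It is $0$ if any parameter is out of range, and on all other input lengths. Clearly $W\in\mathsf E$.

**Lemma 3.4.** *Suppose that $\mathfrak C[S]$ has a non-generic learner of cost $t$. Let $m=m(n)\to\infty$ and $\ell=\ell(n)$ be computable in time $\mathrm{poly}(n)$, and put $M=32\,t(m)^2\,2^m$. Assume that for all large $n$,*

$$\ell>b_n,\qquad c\ell\le M\le2^{\ell/c},\qquad W_{(c+2)\ell}\in\mathfrak C_{(c+2)\ell}[S(m)].$$

*Then $L\in\mathsf{BQTIME}[\mathrm{poly}(M)]$.*

*Proof.* Cut any string of $\mathcal H_{\ell,M}$ into consecutive blocks of length $2^m$. Each block is the truth table of a restriction of $W_{(c+2)\ell}$, obtained by fixing $M$, $i$ and all but the last $m$ bits of $p$. So each block lies in $\mathfrak C_m[S(m)]$.

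The circuit $D_m$ of Lemma 3.2 is therefore dense and rejects all of $\mathcal H_{\ell,M}$. By Theorem 3.3 we can compute $F(1^\ell)$ with bounded error in quantum time $\mathrm{poly}(M)$. This string contains $z_n$, which determines $L_n$. ∎

The next lemma deals with the case that $W$ is hard. Let $\mathsf{SUBEXP}=\bigcap_{\varepsilon>0}\mathsf{DTIME}[2^{n^\varepsilon}]$. The use of circuit evaluation in the proof follows [OS17].

**Lemma 3.5.** *If $\mathfrak C$ is admissible and $\mathsf E\not\subseteq\mathfrak C[\mathrm{poly}]$, then $\mathsf{SUBEXP}\not\subseteq\mathfrak C[\mathrm{poly}]$.*

*Proof.* We first reduce to the case that membership in $\mathfrak C_n[\sigma]$ is decidable. Otherwise $\mathfrak C[\mathrm{poly}]\subseteq\mathsf P/\mathrm{poly}$. If the circuit evaluation problem is not in $\mathfrak C[\mathrm{poly}]$, we are done, since it is in $\mathsf P$. If it is, fixing the circuit description shows that $\mathfrak C[\mathrm{poly}]=\mathsf P/\mathrm{poly}$. We may then replace $\mathfrak C$ by general Boolean circuits.

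Let $V\in\mathsf E\setminus\mathfrak C[\mathrm{poly}]$, and consider a machine that runs forever in stages. Suppose that stage $j$ begins after $\tau$ steps. The machine searches for the least $r_j>\tau+1$ with $V_{r_j}\notin\mathfrak C_{r_j}[r_j^{j^2}]$. It then waits until more than $r_j^j$ steps have passed in total, and ends the stage. Every stage ends, by the choice of $V$.

Let $g(n)$ be the stage in progress at step $n$. Then $g$ is computable in time $\mathrm{poly}(n)$, tends to infinity, and satisfies $g(r_j^j)=j$. On inputs of length $n$, let $V'$ apply $V$ to the first $\lfloor n^{1/g(n)}\rfloor$ bits. Then $V'\in\mathsf{SUBEXP}$. For $n=r_j^j$, the function $V_{r_j}$ is a restriction of $V'_n$, so $V'_n\notin\mathfrak C_n[n^j]$. Hence $V'\notin\mathfrak C[\mathrm{poly}]$. ∎

### 3.3 Proofs of the main theorems

*Proof of Theorem 1.* Fix an integer $k\ge1$, and construct $L$ and $W$ for $s(n)=n^k$. If $W\notin\mathfrak C[\mathrm{poly}]$, Lemma 3.5 finishes the proof.

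Otherwise let $\ell=b_n+1$, so that $n<\ell\le\mathrm{poly}(n)$. There is an integer $d\ge1$ such that $W_{(c+2)\ell}$ has $\mathfrak C$-size at most $n^d$ for all large $n$. Given $\varepsilon\in(0,1)$, choose $a$ with $d\,e(a)/a<\varepsilon$. We apply Lemma 3.4 to the learner for $\mathfrak C[n^a]$, with $m=\lceil n^{d/a}\rceil$.

The size condition holds because $m^a\ge n^d$. Also,

$$m\le\log M=5+m+2m^{e(a)}=o(n^\varepsilon),$$

so $c\ell\le M\le2^{\ell/c}$ for large $n$. The lemma gives $L\in\mathsf{BQTIME}[2^{n^\varepsilon}]$. Since $L$ does not depend on $\varepsilon$, it lies in $\mathsf{BQSUBEXP}$. By (3), it is not in $\mathfrak C[n^k]$. ∎

*Proof of Theorem 2.* The hypothesis gives $2b_n\le s(2b_n)\le2^n$ for large $n$, so $L$ and $W$ are defined for $s$. If $W\notin\mathfrak C[s]$ we are done, since $W\in\mathsf E$.

Otherwise let the cost of the learner be $2^{\kappa n}$. Take $m=n$ and $\ell=c(2\kappa+2)b_n$, so that $M=2^{(2\kappa+1)n+5}$. Since $n\le b_n<2^n$, we have $c\ell\le M\le2^{\ell/c}$ for large $n$. The $\mathfrak C$-size of $W_{(c+2)\ell}$ is at most $s((c+2)\ell)$, which is at most $S(n)$ for large $n$ by hypothesis. Lemma 3.4 gives $L\in\mathsf{BQE}$, and (3) gives $L\notin\mathfrak C[s]$. ∎

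## 4 Technical tools: learning a random function

View the subsets $A\subseteq\{0,1\}^n$ as the vertices of an $N$-dimensional cube, with two sets adjacent if they differ in one element. For a family $R$ of such sets, let $\Lambda(R)$ be the largest eigenvalue of the subgraph induced on $R$. This quantity is monotone in $R$. Let $R^{(j)}$ be the family of sets within distance $j$ of $R$, and let $\mathcal B_r$ be the family of sets of size at most $r$. The characters $\chi_A(f)=\prod_{x\in A}f(x)$ form an orthonormal basis for functions of a uniformly random $f$.

### 4.1 Eigenvalues of small subsets of the cube

The next lemma is Samorodnitsky's Faber–Krahn inequality [Sam08, Theorem 1.4], stated for eigenvalues. We include a short version of the entropy proof. Let $H$ denote the binary entropy function.

**Lemma 4.1.** *If $0\le\rho\le1/2$ and $|R|\le2^{NH(\rho)}$, then $\Lambda(R)\le2N\sqrt{\rho(1-\rho)}$.*

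*Proof.* Define $\varphi$ on $[0,1]$ by $\varphi(2\sqrt{p(1-p)})=H(p)$. At $v=1/\cosh\theta$, differentiation gives $\varphi'(v)=\theta/(\ln2\cdot\sinh\theta)$. This is positive and increases with $v$, so $\varphi$ is strictly increasing and convex.

Let $g\ge0$ be a unit eigenvector for $\Lambda(R)$, and draw $Y\in\{0,1\}^N$ with probabilities $g^2$. Let $p_x$ be the conditional probability that $Y_x=1$ given the other coordinates. Grouping the edges by direction gives

$$\Lambda(R)=\sum_x\mathbb E\big[2\sqrt{p_x(1-p_x)}\big].$$

The sum $\sum_x\mathbb E H(p_x)$ is at most the Shannon entropy of $Y$, by the chain rule and because conditioning does not increase entropy. Jensen's inequality now gives

$$\varphi\Big(\frac{\Lambda(R)}N\Big)\le\frac1N\sum_x\mathbb EH(p_x)\le\frac{\log|R|}N\le H(\rho).$$

The claim follows since $\varphi$ is strictly increasing. ∎

**Corollary 4.2.** *For every integer $r\ge0$, $\ \Lambda(\mathcal B_r)=2N\Gamma^*(r)\le2N\Gamma(r)$.*

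*Proof.* The case $r>N$ is immediate, so let $r\le N$. The ball is connected, so its positive unit eigenvector is unique. It is therefore invariant under permutations of the coordinates. Consider a vector with value $\alpha_j\binom Nj^{-1/2}$ on each set of size $j$. Its norm is $\|\alpha\|_2$, and its adjacency quadratic form is $2\sum_j\alpha_j\alpha_{j+1}\sqrt{(j+1)(N-j)}$. This proves the equality.

For $r\le N/2$, the inequality follows from Lemma 4.1 and $|\mathcal B_r|\le2^{NH(r/N)}$. For larger $r$ it is the degree bound $\Lambda\le N$. ∎

### 4.2 Moments of the advantage

Defer each intermediate measurement of $Q_n$ by copying the measured qubit to a fresh qubit, and measure all qubits at the end. Let $a_z(f)$ be the amplitude of the outcome $z$ on target $f$. The output $y$ is part of $z$, and we write $h_z$ for $h_y$.

**Lemma 4.3.** *There is a family $R\subseteq\mathcal B_q$ with $|R|\le4^T$ that contains the Fourier support of every $a_z$.*

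*Proof.* Write the state as a sum of terms, each a constant multiple of some $\chi_A(f)|z\rangle$. Initially there is one term, with $A=\emptyset$. A NOT, Toffoli or copying gate sends a term to one term, and a Hadamard gate sends it to two. None of these gates changes $A$. By (1), a query sends a term to four terms, and in each of them $A$ changes by at most one element. Let $R$ consist of the sets that occur at the end. ∎

Only Hadamard and query gates increase the number of terms. So it is enough to count these gates in condition (G).

**Lemma 4.4.** *For this family $R$ and every integer $j\ge1$,*

$$\mathbb EZ\le\frac{\Lambda(R)}{2N},\qquad\mathbb EZ^{2j}\le\Big(\frac{\Lambda(R^{(j)})}{2N}\Big)^{2j}.$$

*Proof.* Let $X_z$ be the operator that multiplies a function of $f$ by $\sum_xh_z(x)f(x)$. In the basis of characters,

$$X_z\chi_A=\sum_xh_z(x)\chi_{A\triangle\{x\}}.$$

So the matrix of $X_z$ is symmetric, and is bounded entrywise in absolute value by the adjacency matrix of the cube. Its principal submatrix on any family $R'$ therefore has norm at most $\Lambda(R')$.

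Given $f$, the outcome $z$ has probability $|a_z(f)|^2$. Thus $\sum_z\|a_z\|^2=1$, and

$$\mathbb E[2NZ]=\sum_z\langle a_z,X_za_z\rangle,\qquad\mathbb E[(2NZ)^{2j}]=\sum_z\|X_z^ja_z\|^2.$$

Each $a_z$ is supported on $R$, so the first sum is at most $\Lambda(R)$. The vectors $a_z,X_za_z,\dots,X_z^ja_z$ are all supported on $R^{(j)}$. In the second sum we may therefore replace $X_z$ by its principal submatrix on $R^{(j)}$, which bounds the sum by $\Lambda(R^{(j)})^{2j}$. ∎

### 4.3 Proof of Theorem 3.1

Part (a) follows from Lemmas 4.3 and 4.4 and Corollary 4.2.

For part (b), we use that for $0\le r\le r'$,

$$0\le\Gamma(r')-\Gamma(r)\le\frac{\sqrt{r'}-\sqrt r}{\sqrt N}.\tag{4}$$

For $r'\le N/2$, the upper bound holds because $\sqrt{r'(N-r')}\le\sqrt{r'(N-r)}$. Beyond $N/2$ the function $\Gamma$ is constant.

Take $j=\max(1,\lceil\sqrt q\,\rceil)$ and $G=\Gamma(q+j)$. Since $\sqrt{q+j}\le\sqrt q+1\le2j$, inequality (4) gives

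$$G\le\Gamma(q)+1/\sqrt N\qquad\text{and}\qquad G\le2j/\sqrt N.$$

As $R^{(j)}\subseteq\mathcal B_{q+j}$, Lemma 4.4 and Corollary 4.2 give $\mathbb EZ^{2j}\le G^{2j}$. By Markov's and Bernoulli's inequalities, the probability in (b) is at most

$$\Big(\frac G{G+2u/\sqrt N}\Big)^{2j}\le\Big(1+\frac uj\Big)^{-2j}\le(1+u)^{-2}.$$

For part (c), let $J=\gamma^2N\log(1/\gamma)$. The function $\gamma^2\log(1/\gamma)$ increases on $(0,1/2]$. Hence $J\ge\lambda^2(n/2-\log\lambda)\ge\lambda(n+1)$ for large $n$. Since $|R^{(1)}|\le(N+1)4^T$,

$$\log|R^{(1)}|\le n+1+2T\le3J/\lambda\le2^{-9}J.$$

For $\rho=(\gamma/32)^2$ we have $NH(\rho)\ge N\rho\log(1/\rho)\ge2^{-9}J$. Lemma 4.1 therefore gives $\Lambda(R^{(1)})\le2N\gamma/32$. By Lemma 4.4, $\mathbb EZ^2\le(\gamma/32)^2$, and Markov's inequality gives $\Pr[Z\ge\gamma/2]\le1/256$. ∎

## 5 A hitting set generator against quantum tests

We use the following case of the improved Chen–Tell generator, for one fixed circuit family and density $1/2$.

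**Theorem 5.1** ([CLO+23, Theorem 3.1], building on [CT21]). *Let a map $1^\nu\mapsto w_\nu\in\{0,1\}^\nu$ be computed by logspace-uniform circuits of size $B(\nu)$ and depth $d(\nu)$. There are a constant $c_0$, a deterministic algorithm $\mathsf{Gen}$ and a probabilistic oracle algorithm $\mathsf{Rec}$ such that, for all large $\nu$ and all $M$ with $c_0\log B\le M\le B^{1/c_0}$:*

1. *$\mathsf{Gen}(1^\nu,M)$ prints a list of $M$-bit strings in time $\mathrm{poly}(B)$.*
2. *$\mathsf{Rec}^{O}(1^\nu,M)$ runs in time $\mathrm{poly}(\nu,d,M)$. It outputs $w_\nu$ with probability at least $2/3$ for every $O:\{0,1\}^M\to\{0,1\}$ that is $1$ on at least half of all strings and $0$ on the whole list.*

*Proof of Theorem 3.3.* Each bit of $F(1^\ell)$ is determined by reachability in a configuration graph with $2^{O(\ell)}$ vertices. Repeated squaring gives logspace-uniform circuits for $F$ of depth $O(\ell^2)$ and size between $2^\ell$ and $2^{O(\ell)}$. Apply Theorem 5.1 at the lengths $\nu=\ell^2$, and let $\mathcal H_{\ell,M}$ be the resulting list. For a large enough constant $c$, every $M$ with $c\ell\le M\le2^{\ell/c}$ is in the allowed range, and item 1 holds.

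Now let $D$ be dense and reject every string of $\mathcal H_{\ell,M}$. Let $D'$ take the majority of $O(M)$ runs of $D$, so that it errs with probability at most $2^{-2M}$ on each string that $D$ accepts or rejects. Define a random function $O$ by running $D'$ once, independently, on every $M$-bit string.

By a union bound, with probability at least $1-2^{-M}$ the function $O$ is $1$ on all strings that $D$ accepts and $0$ on all strings that $D$ rejects. Any such $O$ meets the condition of Theorem 5.1, whatever its other values are. Hence $\mathsf{Rec}^O$ outputs $F(1^\ell)$ with probability at least $2/3-2^{-M}\ge0.6$, over $O$ and its own coins.

We need not write down $O$. We run $\mathsf{Rec}$ and keep a table of its queries. A new query is answered by a fresh run of $D'$, and a repeated query is answered from the table. The queries are classical and the values of $O$ are independent, so the output has exactly the distribution just described. This takes time $\mathrm{poly}(M,|D|)$. Taking the most frequent output of a constant number of independent executions raises the success probability to $2/3$. ∎

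## Appendix A. Generic learners at the thresholds

We prove Theorem 3. Conjugating the answer qubit of (1) by a Hadamard gate gives the phase query $|x,\beta\rangle\mapsto f(x)^\beta|x,\beta\rangle$, which we use below.

### A.1 Gates

If $\gamma>1/480$, query all inputs in Gray code order, using $O(N)$ gates. Otherwise let $r$ be the largest even integer with $\eta:=2^{-r/2}\ge240\gamma$. Then $2\le r\le n$, $r\le2\log(1/\gamma)$ and $\eta<480\gamma$.

Split $f$ into $m=N\eta^2$ subfunctions $f_u$ on $r$ variables, indexed by prefixes $u$. We visit the prefixes in Gray code order. For each $u$, use fresh qubits and one phase query to prepare

$$\frac1{\sqrt2}\Big(|0^r\rangle|0\rangle+\eta\sum_xf_u(x)|x\rangle|1\rangle\Big).$$

This takes $O(r)$ gates. To see that controlled Hadamard gates are available in pairs, write $\mathsf H\otimes\mathsf H=(\mathsf H\otimes I)\,\mathrm{SWAP}\,(\mathsf H\otimes I)\,\mathrm{SWAP}$ and control only the swaps.

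Apply a Hadamard gate to each of the $r+1$ qubits and measure, reading the last bit as a sign. The outcome $(w,\xi)$ has probability

$$\tfrac14\big(\eta+\xi\hat f_u(w)\big)^2,\qquad\text{where }\hat f_u(w)=\mathbb E_x\big[f_u(x)(-1)^{w\cdot x}\big].$$

The learner outputs all the pairs $(w_u,\xi_u)$, and the evaluator predicts $\xi_u(-1)^{w_u\cdot x}$ on input $(u,x)$. The number of gates is $O(mr)=O(\gamma^2N\log(1/\gamma))$. The advantage is $X/(2m)$, where $X=\sum_u\xi_u\hat f_u(w_u)$.

Let $v_u=|\hat f_u(w_u)|$. The coefficients smaller than $\eta/2$ in absolute value have total squared mass at most $1/4$, and each $w$ appears with probability at least $\hat f_u(w)^2/2$. By Parseval's identity, $\Pr[v_u\ge\eta/2]\ge3/8$. By averaging, with probability at least $1/4$ this event occurs for at least $m/8$ prefixes.

Condition on such a choice of the $w_u$. Then $X$ is a sum of independent variables $\pm v_u$, whose signs have nonnegative means $2\eta v_u/(\eta^2+v_u^2)$. Hence

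$$\mu:=\mathbb EX=\sum_u\frac{2\eta v_u^2}{\eta^2+v_u^2}\ge\frac m8\cdot\frac{2\eta}5=\frac{m\eta}{20}.$$

Let $V=\sum_uv_u^2$. If $V\le\mu^2/8$, Chebyshev's inequality gives $X\ge\mu/2$ with probability at least $1/2$.

If $V>\mu^2/8$, we use that $X$ stochastically dominates the sum $Y=\sum_u\pm v_u$ with unbiased signs. The variable $Y$ is symmetric, with $\mathbb EY^2=V$ and $\mathbb EY^4\le3V^2$. By the Paley–Zygmund inequality, $Y\ge\sqrt V/2\ge\mu/6$ with probability at least $3/32$.

In either case $X\ge m\eta/120$ with conditional probability at least $3/32$. So the advantage is at least $\eta/240\ge\gamma$ with probability at least $3/128>1/100$. This proves (a).

### A.2 Queries

Van Dam's algorithm [vD98, §4] prepares $\sum_{A\in\mathcal B_q}g(A)|A\rangle$ on $N$ qubits, where $g$ is the eigenvector from Corollary 4.2. It applies the phase $\chi_A(f)$ with $q$ queries, applies Hadamard gates to all $N$ qubits, and measures a truth table. This takes time $\mathrm{poly}(N)$. The prediction at $x$ is correct with probability $\frac12+\frac12\sum_Ag(A)g(A\triangle\{x\})$, so the expected advantage is $\Gamma^*(q)$. The distribution of the set of wrong predictions does not depend on $f$. Hence the advantage $Z$ on any fixed target obeys Theorem 3.1(b).

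We claim that $\Gamma^*(q)\ge\Gamma(q)-3/\sqrt N$. By monotonicity we may assume $q\le N/2$. Let $j=\lceil\sqrt q\,\rceil$, and, following [vD98], take $\alpha$ constant on $q-j,\dots,q$ and zero elsewhere. Using (4),

$$\Gamma^*(q)\ge\frac j{j+1}\,\Gamma(q-j)\ge\Gamma(q-j)-\frac1{\sqrt N}\ge\Gamma(q)-\frac3{\sqrt N}.$$

Put $Y=\sqrt N\,(Z-\Gamma(q))$, so that $\mathbb EY\ge-3$. Theorem 3.1(b) gives

$$\mathbb E\max(Y,0)\le1+2\int_0^\infty(1+u)^{-2}\,du=3.$$

Thus $\mathbb E\max(-Y,0)\le6$, and $Y\ge-12$ with probability at least $1/2$. Approximating the real initial state over our gate set, to trace distance $2^{-N}$, takes $\mathrm{poly}(N)$ gates and no queries. This proves (b).

### A.3 Cost

For the last assertion we use the standard Occam learner. Query $O(b(n^a))$ uniformly random points, and search for a string $w$ such that $U(n^a,w,\cdot)$ agrees with all the answers. By a union bound over $w$, with probability at least $1/2$ every consistent string has advantage at least $1/4$. The number of queries is polynomial, so (Q) holds for large $n$. The cost is $2^{O(b(n^a))}=2^{n^{O(a)}}$. ∎
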